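\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{\underline{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Classification of the Generic Critical Points of Neural Networks and Neural ODEs via Morse-Bott Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A multilayer perceptron is known to be a Morse function of its input for almost all weights if it has no bottleneck and its activation functions have no critical points. We determine what happens without these hypotheses. We consider feed-forward networks on arbitrary acyclic graphs, with arbitrary $C^2$ activation functions whose critical points are isolated. We prove that, for almost all weights, every critical point belongs to a cut of the graph satisfying two combinatorial conditions, and that the critical set is locally a manifold whose codimension is the size of this cut. Conversely, every such cut occurs, with every possible index, on a non-empty open set of weights. This gives necessary and sufficient conditions for an architecture to be almost surely free of critical points, Morse, or Morse-Bott. In particular, every network with $\tanh$, soft-plus, GELU, SiLU or sine activations is almost surely Morse-Bott, whatever its bottlenecks. A $\tanh$ perceptron is almost surely Morse if and only if its width never increases after falling below the input dimension. For non-constant analytic activations we list all generic singularities: they are signed sums of powers of coordinates. We also treat residual networks and compositions of neural ODEs of different dimensions.
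\end{abstract}

\noindent{\small\textbf{Keywords: neural networks, neural ODEs, Morse functions, Morse-Bott functions, bottlenecks, transversality}}

\tableofcontents

\section{Introduction}\label{sec:intro}

A feed-forward neural network passes its input along the weighted edges of an acyclic graph. Each neuron $v$ collects the values $y_u$ of its predecessors and computes
\begin{equation}\label{eq:update}
a_v=b_v+\sum_{u\to v}w_{uv}\,y_u,\qquad y_v=\sigma_v(a_v),
\end{equation}
with weights $w_{uv}$, a bias $b_v$ and an activation function $\sigma_v$. Multilayer perceptrons (MLPs) arise when the neurons form fully connected layers. Residual networks (ResNets) \cite{He} have additional skip connections, and in neural ODEs \cite{Chen} the flow of a differential equation takes the place of the activation. With $n$ inputs and one output, each of these models is a family of functions $\Phi_\theta$ of $x\in\R^n$, where $\theta$ collects the weights and biases. The critical points of $x\mapsto\Phi_\theta(x)$ are the singular points of its level sets, that is, of the possible decision boundaries. We ask which critical points a given architecture produces for typical $\theta$.
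\medskip

Kurochkin \cite{Kurochkin} proved that a sigmoidal MLP is a Morse function for almost all $\theta$ if it has no bottleneck, that is, no layer narrower than both an earlier and a later one. He also showed by examples that this hypothesis cannot simply be omitted. Kuehn and Kuntz \cite{KK} developed this into a classification of MLPs with $C^2$ activations satisfying $\sigma'\neq0$, and of neural ODEs; see also the survey \cite{CEKK}. If the widths never increase, full rank weights exclude critical points \cite[Theorems 3.16 and 4.11]{KK}. If the widths first increase and then decrease, which is called the augmented case, almost all weights give a Morse function \cite[Theorems 3.22 and 4.14]{KK}. For bottlenecks, \cite[Theorem 3.25]{KK} distinguishes four cases. They depend on whether a certain matrix product vanishes at some input, which is a condition on the weights and not on the architecture, and in the fourth case degeneracy is left undecided.

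More recently, Kuehn, Kuntz and W\"ohrer \cite{KKW} found parameter regimes in which narrow ResNets have no critical points. A piecewise linear version of the Morse property is studied for ReLU networks in \cite{GLM}. Whether the loss is a Morse function of the weights, as in \cite{BCL}, is a different question.
\medskip

We classify the generic critical points with no assumption on widths, layer structure or monotonicity, and under the same $C^2$ regularity as in \cite{KK}. The main observation is that, at a critical point, the backpropagated signal dies on a set $B$ of neurons separating the input from the output. For almost all weights, the pre-activations in $B$ form a submersion near this point, and the network behind $B$ has an isolated critical point. We then decide exactly which sets $B$ occur. For MLPs the answer is a formula in the widths. For instance, with sigmoidal activations, bottlenecks of width at least $n$ never destroy the generic Morse property, and narrower ones can only weaken it to the Morse-Bott property.

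The use of parametric transversality in this problem goes back to \cite{Kurochkin}, and compensating a change of a weight by a change of a bias is the key step in the proof of \cite[Theorem B.1]{KK}. Those proofs need the gradient to be a submersion in the parameters, which can fail in the presence of a bottleneck. We add three ingredients: a decomposition of the critical set according to the support of the backpropagated signal, a substitute for Sard's theorem that needs only two derivatives, and a construction realizing each admissible case. The construction uses ideas of Lindstr\"om \cite{Lindstrom} and Lov\'asz \cite{Lovasz} from matroid theory.
\medskip

Section~\ref{sec:overview} states the main theorems and collects their consequences in Table~\ref{tab:results}. Section~\ref{sec:ff} contains the proofs, followed by the analysis of MLPs and ResNets. Neural ODEs are treated in Section~\ref{sec:node}. Two lemmata from linear algebra are proved in Appendix~\ref{app:LA}.

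\section{Overview and Results}\label{sec:overview}

Throughout, ``almost all'' and ``almost surely'' refer to the Lebesgue measure on the parameter space. Paths are directed and may consist of a single vertex, and disjoint paths have no vertex in common. For a set $A$ of vertices we write $a_A=(a_u)_{u\in A}$, and likewise for other quantities.

\subsection{Architectures and Cuts}

\begin{definition}[Morse-Bott Function, cf.\ \cite{Bott}]
A $C^2$ function $\Phi$ on an open subset of $\R^n$ is \emph{Morse-Bott} if, near each critical point $x$, its critical set is a $C^1$ submanifold whose tangent space at $x$ is the kernel of the Hessian $H_\Phi(x)$. It is \emph{Morse} if all these kernels are trivial. The \emph{index} of $x$ is the number of negative eigenvalues of $H_\Phi(x)$.
\end{definition}

\begin{definition}[Architecture]\label{def:arch}
An \emph{architecture} is a finite directed acyclic graph with vertex set $V$, without parallel edges, together with functions $\sigma_v\in C^2(\R,\R)$, $v\in V$, such that:
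\begin{itemize}[itemsep=0pt]
\item the set $I$ of sources has $n\geq1$ elements, and there is exactly one sink $o$, with $o\notin I$;
\item $\sigma_v$ is the identity for $v\in I\cup\{o\}$;
\item each set $K_v=\{t\in\R:\sigma_v'(t)=0\}$ is discrete, and hence countable.
\end{itemize}
The parameter $\theta$ consists of one weight $w_{uv}$ for each edge and one bias $b_v$ for each $v\notin I$. For $x\in\R^n$ we put $a_I=y_I=x$, apply \eqref{eq:update} to all $v\notin I$, and define $\Phi_\theta(x)=a_o$.
\end{definition}

Every non-constant real analytic activation is allowed, and different neurons may have different activations. We set $w_{uv}=0$ if there is no edge from $u$ to $v$.

\begin{definition}[Admissible Cut]\label{def:cut}
A \emph{head} is a set $S\subset V\setminus I$ with $o\in S$ in which every vertex is joined to $o$ by a path inside $S$. Its \emph{boundary} $B$ is the set of vertices outside $S$ that have a successor in $S$. For $A\subset B$, let $A^+$ be the set of successors of $A$ in $S$, and let
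\[
T=\{v\in S:\sigma_v\text{ is not affine}\}\cup\{o\}.
\]
A \emph{cut} $\tau=(S,P,Q,t)$ consists of a head, a partition $B=P\,\dot\cup\,Q$ into possibly empty sets, and a point $t_u\in K_u$ for each $u\in Q$. Its \emph{size} is $|B|$. It is \emph{simple} if $\sigma_u''(t_u)\neq0$ for all $u\in Q$. It is \emph{admissible} if:
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item\label{A1} there are $|B|$ disjoint paths from $I$ to $B$;
\item\label{A2} for every non-empty $A\subset P$, there are $|A|+1$ disjoint paths inside $S$ from $A^+$ to $T$.
\end{enumerate}
\end{definition}

There are countably many cuts, and admissible ones have size at most $n$. If no hidden neuron is affine, \ref{A2} just says $|A^+|>|A|$. If no activation has a critical point, then $Q=\varnothing$.

\subsection{Classification of Critical Points}

Every critical point determines a cut, called its \emph{type}; see Lemma~\ref{lem:type}. The head consists of the neurons with $\partial\Phi_\theta/\partial b_v\neq0$. The backpropagated signal dies in $P$ by cancellation, and in $Q$ because the activation is at its critical point $t_u$.

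\begin{theorem}[Generic Critical Points]\label{th:main}
Fix an architecture. For almost all $\theta$, the type $\tau=(S,P,Q,t)$ of every critical point $x^\ast\in\R^n$ of $\Phi_\theta$ is admissible, and the following statements hold.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item\label{main_a} Near $x^\ast$, the map $x\mapsto a_B(x)$ is a submersion, and the critical set is its fiber through $x^\ast$, a manifold of codimension $|B|$. Moreover,
\[
\rank H_{\Phi_\theta}(x^\ast)=|P|+|\{u\in Q:\sigma_u''(t_u)\neq0\}|.
\]
\item\label{main_b} Suppose that all activations are $C^\infty$ and that $\sigma_u-\sigma_u(t_u)$ vanishes to finite order $k_u$ at $t_u$ for $u\in Q$. Put $k_u=2$ for $u\in P$. Then there are signs $\eps_u\in\{\pm1\}$ and functions $\zeta_u$, $u\in B$, forming part of a smooth coordinate system centered at $x^\ast$, such that near $x^\ast$
\begin{equation}\label{eq:normalform}
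\Phi_\theta=\Phi_\theta(x^\ast)+\sum_{u\in B}\eps_u\,\zeta_u^{k_u}.
\end{equation}
\item\label{main_c} Every critical point $x$ with $\Phi_\theta(x)=\Phi_\theta(x^\ast)$ has the same sets $S,P,Q$ as $x^\ast$, and $y_B(x)=y_B(x^\ast)$.
\end{enumerate}
\end{theorem}

No case can be removed from this description by discarding a further null set.

\begin{theorem}[Realization]\label{th:real}
Let $\tau$ be an admissible cut and let $\mathcal X\subset\R^n$ be open and non-empty. For all $\theta$ in a non-empty open set, $\Phi_\theta$ has a critical point of type $\tau$ in $\mathcal X$ with the properties \ref{main_a} and \ref{main_b}. Its index can be prescribed arbitrarily between $0$ and the rank given in \ref{main_a}. In the situation of \ref{main_b}, the signs $\eps_u$ can be prescribed arbitrarily.
\end{theorem}

\begin{corollary}[Classification of Architectures]\label{cor:class}
On any non-empty open set $\mathcal X\subset\R^n$, the function $\Phi_\theta$ is almost surely
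\begin{enumerate}[label=(\alph*),font=\normalfont,itemsep=0pt]
\item free of critical points if and only if there is no admissible cut;
\item Morse if and only if every admissible cut is simple and has size $n$;
\item Morse-Bott if and only if every admissible cut is simple.
\end{enumerate}
If one of these properties does not hold almost surely, it fails on a non-empty open set of parameters. In particular, every architecture whose activations are Morse functions is almost surely Morse-Bott.
\end{corollary}

\begin{proof}
At a point with property \ref{main_a} of Theorem~\ref{th:main}, the tangent space of the critical set lies in the kernel of the Hessian. The two spaces agree exactly if the type is simple, and the kernel is trivial exactly if in addition $|B|=n$. Hence Theorem~\ref{th:main} gives sufficiency, and Theorem~\ref{th:real} gives necessity.
\end{proof}

The last assertion covers $\tanh$, sigmoid, soft-plus, GELU, SiLU and the sine. Let $\mathcal R$ be the set of sizes of admissible cuts. By the two theorems, it is exactly the set of codimensions of critical manifolds that occur for a set of parameters of positive measure. Table~\ref{tab:results} evaluates it for standard architectures. For layers of widths $d_0=n,d_1,\dots,d_N,d_{N+1}=1$ with $N\geq1$, we write
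\[
\dmin_j=\min\{d_0,\dots,d_j\}.
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{5.1cm}|p{4cm}|p{4.1cm}}
\textbf{Architecture}&\textbf{Codimensions}&\textbf{Almost surely Morse}\\ \hline
MLP, $\sigma$ non-affine with $\sigma'\neq0$ ($\tanh$, soft-plus)&$\{d_j:d_j=\dmin_j<d_{j+1}\}$&iff the width never increases after falling below $n$\\ \hline
MLP, $\sigma$ Morse with a critical point (GELU, SiLU, $\sin$)&$\{\dmin_1,\dots,\dmin_N\}$&iff $d_1,\dots,d_N\geq n$\\ \hline
MLP, $\sigma$ with a degenerate critical point ($t^3$, $t+\sin t$)&$\{\dmin_1,\dots,\dmin_N\}$&iff $d_1,\dots,d_N>n$\\ \hline
ResNet of state dimension at least $n$, arbitrary inner widths&contained in $\{n\}$&always\\ \hline
Stacked neural ODE&contained in the set in the first row&for all vector fields iff the condition in the first row holds
\end{tabular}
\caption{Consequences of Theorems~\ref{th:mlp}, \ref{th:resnet} and \ref{th:node}. Outside the third row, the network is always almost surely Morse-Bott.}
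\label{tab:results}
\end{table}

\section{Feed-Forward Neural Networks}\label{sec:ff}

Fix an architecture and a head $S$. Let $\Gamma_S$ be the graph on $S\cup B$ formed by the edges that end in $S$. Split $\theta=(\theta',\theta'')$, where $\theta'$ contains the weights of these edges and the biases in $S$. Prescribing $a_B=z\in\R^B$ and running \eqref{eq:update} on $\Gamma_S$ gives an output $g(z,\theta')$ of class $C^2$, and
\begin{equation}\label{eq:factor}
\Phi_\theta(x)=g\big(a_B(x,\theta),\theta'\big).
\end{equation}
This identity holds even if some edges leave $S$. The backpropagation variables of $\Gamma_S$ are
\begin{equation}\label{eq:back}
\lambda_o=1,\qquad \mu_u=\sum_{v\in S}w_{uv}\lambda_v,\qquad\lambda_u=\sigma_u'(a_u)\,\mu_u,\qquad u\in(S\cup B)\setminus\{o\}.
\end{equation}
They are $C^1$ functions of $(z,\theta')$, and $\nabla_zg=\lambda_B$ by the chain rule. For the largest head $V\setminus I$, whose boundary is $I$, we denote them by $\bar\lambda$ and $\bar\mu$. Then
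\begin{equation}\label{eq:gradients}
\nabla_x\Phi_\theta=\bar\lambda_I,\qquad\frac{\partial\Phi_\theta}{\partial b_v}=\bar\lambda_v,\qquad\frac{\partial\Phi_\theta}{\partial w_{uv}}=\bar\lambda_v\,y_u .
\end{equation}

\subsection{The Type of a Critical Point}

For a cut $\tau=(S,P,Q,t)$, we define an open set and a $C^1$ map on it by
\begin{gather*}
U_\tau=\{(z,\theta'):\lambda_v\neq0\text{ for all }v\in S,\ \mu_u\neq0\text{ for all }u\in Q\},\\
f_\tau:U_\tau\to\R^B,\qquad f_\tau(z,\theta')=(\mu_P,\;z_Q-t).
\end{gather*}
Given $\theta$, a point $x$ \emph{has type} $\tau$ if $(a_B(x,\theta),\theta')$ lies in $U_\tau$ and is a zero of $f_\tau$. It is \emph{transversal} if moreover $f_\tau(a_B(\cdot,\theta),\theta')$ is a submersion at $x$. Note that $\nabla_zg=\lambda_B=0$ at every zero of $f_\tau$.

\begin{lemma}\label{lem:type}
A point is critical for $\Phi_\theta$ if and only if it has a type. The type is unique, with $S=\{v:\bar\lambda_v\neq0\}$, $P=\{u\in B:\bar\mu_u=0\}$ and $t=a_Q$.
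\end{lemma}

\begin{proof}
Let $x$ be critical and define $S$ and $P$ as stated. Then $S\cap I=\varnothing$ by \eqref{eq:gradients}. Each vertex of $S\setminus\{o\}$ has a successor in $S$, so $S$ is a head. As $\bar\lambda$ vanishes outside $S$, backward induction gives $\lambda=\bar\lambda$ and $\mu=\bar\mu$ on $\Gamma_S$. For $u\in Q=B\setminus P$ we have $\lambda_u=0\neq\mu_u$, so $a_u\in K_u$. Hence $x$ has type $(S,P,Q,a_Q)$.

Conversely, let $x$ have type $\tau$. Since $\lambda_B=0$, the extension of $\lambda$ by zero to $V$ solves the recursion defining $\bar\lambda$, and so equals $\bar\lambda$. Thus $\bar\lambda_I=0$, and $\tau$ is given by the stated formulas.
\end{proof}

Next we express transversality through the Hessian of $g$. Empty matrices count as invertible.

\begin{lemma}[Hessian of the Head]\label{lem:hessian}
At a zero $(z,\theta')$ of $f_\tau$, put $p_v=(\partial a_v/\partial z_u)_{u\in P}$ for $v\in S$. The Hessian of $g$ with respect to $z$ is
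\begin{equation}\label{eq:hessian}
H_g=M\oplus\diag\big(\mu_u\sigma_u''(t_u)\big)_{u\in Q},\qquad M=\sum_{v\in T\setminus\{o\}}\mu_v\,\sigma_v''(a_v)\,p_vp_v^\top .
\end{equation}
The matrix $D_zf_\tau$ is invertible if and only if $M$ is, and then $\sigma_u'(z_u)\neq0$ for $u\in P$. Hence a point of type $\tau$ is transversal if and only if $M$ is invertible and $D_xa_B$ is surjective.
\end{lemma}

\begin{proof}
Differentiate twice along a line through $z$. Then $\ddot a_B=0$, and
\[
\ddot a_v=\sum_uw_{uv}\big(\sigma_u'(a_u)\,\ddot a_u+\sigma_u''(a_u)\,\dot a_u^2\big),\qquad v\in S.
\]
Multiply by $\lambda_v$ and sum over $v\in S$. By \eqref{eq:back}, the terms $\lambda_u\ddot a_u$ with $u\neq o$ cancel, leaving
\[
\ddot a_o=\sum_{u\in(S\cup B)\setminus\{o\}}\mu_u\,\sigma_u''(a_u)\,\dot a_u^2 .
\]
Here $\mu_P=0$. Also $\dot a_v=p_v\cdot\dot z_P$ for $v\in S$, because $\sigma_u'(t_u)=0$ on $Q$. This proves \eqref{eq:hessian}.

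By the form of $f_\tau$, the matrix $D_zf_\tau$ is invertible if and only if $D_{z_P}\mu_P$ is. Differentiating $\partial g/\partial z_u=\sigma_u'(z_u)\mu_u$ gives $M=\diag(\sigma_u'(z_u))_{u\in P}\,D_{z_P}\mu_P$. Column $u$ of $D_{z_P}\mu_P$ contains the factor $\sigma_u'(z_u)$, so the diagonal matrix is invertible whenever $D_{z_P}\mu_P$ is. This proves the second claim, and the last one follows from the chain rule.
\end{proof}

\begin{proposition}[Local Normal Form]\label{prop:local}
A transversal critical point $x^\ast$ has the properties \ref{main_a} and \ref{main_b} of Theorem~\ref{th:main}. Its index is that of $H_g$. The signs in \eqref{eq:normalform} can be taken to be those of the eigenvalues of $M$ on $P$, and those of $\mu_u\sigma_u^{(k_u)}(t_u)$ on $Q$.
\end{proposition}

\begin{proof}
Put $z^\ast=a_B(x^\ast)$. Near $z^\ast$ we have $\sigma_u'(z_u)\neq0$ on $P$ and $\mu_u\neq0$ on $Q$, and $t_u$ is isolated in $K_u$. So $\nabla_zg=0$ is locally equivalent to $f_\tau=0$, and hence to $z=z^\ast$. Since $J=D_xa_B$ is surjective near $x^\ast$, \eqref{eq:factor} shows that the critical set is locally $a_B^{-1}(z^\ast)$. Moreover, $H_{\Phi_\theta}(x^\ast)=J^\top H_gJ$ has the rank and the index of $H_g$. This proves \ref{main_a}.

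For \ref{main_b}, write $g(z)=G(z_P,\eta)$ with $\eta_u=\sigma_u(z_u)$ for $u\in Q$, where $G$ is smooth. At the base point $(z_P^\ast,\eta^\ast)$ we have $\nabla_{z_P}G=0$, the Hessian in $z_P$ is the invertible matrix $M$, and $\partial G/\partial\eta_u=\mu_u$. The Morse lemma with parameters \cite[Appendix C.6]{Hormander} gives local coordinates $(\zeta_P,\eta)$, with $\zeta_P=0$ at the base point, in which
\[
G=\sum_{u\in P}\eps_u\zeta_u^2+\psi(\eta).
\]
By Taylor's formula,
\[
\psi(\eta)=\psi(\eta^\ast)+\sum_{u\in Q}(\eta_u-\eta_u^\ast)\,\psi_u(\eta),\qquad \eta_u-\eta_u^\ast=(z_u-t_u)^{k_u}\chi_u(z_u),
\]
with smooth functions satisfying $\psi_u(\eta^\ast)=\mu_u\neq0$ and $\chi_u(t_u)=\sigma_u^{(k_u)}(t_u)/k_u!\neq0$. Put $\zeta_u=(z_u-t_u)|\psi_u\chi_u|^{1/k_u}$ for $u\in Q$. The Jacobian of $z\mapsto\zeta_B$ at $z^\ast$ is block triangular with invertible diagonal blocks, and $g=g(z^\ast)+\sum_{u\in B}\eps_u\zeta_u^{k_u}$ with the stated signs. Finally, the submersion $\zeta_B\circ a_B$ can be completed to a coordinate system at $x^\ast$.
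\end{proof}

\subsection{Existence of Critical Points}

We now show that the types of transversal critical points are exactly the admissible cuts. Label each edge by $\omega_{uv}=\sigma_u'(a_u)w_{uv}$. Let $\Pi(u,v)$ be the sum, over all paths from $u$ to $v$, of the product of the labels along the path, so that $\Pi(u,u)=1$. For sets of vertices, $\Pi(X,Y)$ denotes the corresponding matrix. If $\Pi$ is computed in the whole graph, the chain rule gives $D_xa_B=\Pi(I,B)^\top$. If it is computed in $\Gamma_S$, then
\begin{equation}\label{eq:paths}
\lambda_u=\Pi(u,o),\qquad p_v=\Pi(P,v).
\end{equation}
We use Menger's theorem \cite[Theorem 9.1]{Schrijver}: the maximal number of disjoint paths from $X$ to $Y$ equals the minimal size of a set of vertices meeting all paths from $X$ to $Y$.

\begin{proposition}\label{prop:admissible}
The type of a transversal critical point is admissible.
\end{proposition}

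\begin{proof}
If \ref{A1} fails, a set of fewer than $|B|$ vertices meets all paths from $I$ to $B$. By Lemma~\ref{lem:paths}(a), $D_xa_B$ is then not surjective, a contradiction.

For \ref{A2} we work in $\Gamma_S$. As $M$ is invertible, the vectors $p_v$, $v\in T$, span $\R^P$, so the rows of $\Pi(P,T)$ are independent. Suppose that \ref{A2} fails for $A$. Then a set $C\subset S$ with $|C|\leq|A|$ meets all paths in $S$ from $A^+$ to $T$, and hence all paths in $\Gamma_S$ from $A$ to $T$. Lemma~\ref{lem:paths}(a) gives $\Pi(A,T)=F\,\Pi(C,T)$ with $F\in\R^{A\times C}$. Since the left side has rank $|A|$, the matrix $F$ is square and invertible. The column of $o$ reads $0=\lambda_A=F\lambda_C$. So $\lambda$ vanishes on the non-empty set $C\subset S$, contrary to the definition of $U_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Fix $x^\ast\in\mathcal X$. We construct a parameter for which $x^\ast$ is transversal of type $\tau$, with prescribed signature of $M$ and prescribed signs of $\mu_Q$.

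Whatever the weights are, the biases can be chosen afterwards so that the pre-activations at $x^\ast$ take any desired values. We take $a_u=t_u$ for $u\in Q$, and $a_v\notin K_v$ for all other $v\notin I$. For $v\in T\setminus\{o\}$ we also require $\sigma_v''(a_v)\neq0$. This is possible because $\sigma_v''\neq0$ on an interval and $K_v$ is countable. The labels $\omega_{uv}$ with $u\notin Q$ can now be prescribed freely.

\emph{Step 1: Edges not ending in $S$.} The paths in \ref{A1} end in distinct vertices of $B$, so each of them meets $B$ only in its last vertex. They avoid $S$, since $S$ can only be entered from $B$. Give their edges the label $1$, and give all other edges not ending in $S$ the weight $0$. The rows of $D_xa_B$ are then distinct unit vectors, regardless of the remaining choices.

\emph{Step 2: Edges inside $S$.} For $v\in S$, let $\rho_v\in\R^T$ be the row $\Pi(v,T)$ computed inside $S$ after deleting all edges that start in $T$. Thus $\rho_v$ is the $v$-th unit vector for $v\in T$, and $\rho_v=\sum_{v'\in S}\omega_{vv'}\rho_{v'}$ otherwise. Splitting paths at their first visit to $T$ gives, in $\Gamma_S$,
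\begin{equation}\label{eq:firsthit}
\Pi(v,T)=\rho_v\,\Pi(T,T),\qquad\lambda_v=\rho_v\cdot\lambda_T.
\end{equation}
For $u\in P$, let $E_u$ be the span of the vectors $\rho_v$ with $v\in\{u\}^+$. The paths in \ref{A2} can be stopped at their first visit to $T$. By Lemma~\ref{lem:paths}(b), we can therefore choose the labels inside $S$ so that $\lambda_v\neq0$ for all $v\in S$ and $\dim\sum_{u\in A}E_u>|A|$ for all non-empty $A\subset P$.

Lemma~\ref{lem:trunc} provides a vector $\ell\in\R^T$ arbitrarily close to $\lambda_T$ and independent vectors $\xi_u\in E_u\cap\ell^\perp$, $u\in P$. After rescaling $\ell$, we may assume that $\ell_o=1$ and that $\ell_v:=\rho_v\cdot\ell\neq0$ for all $v\in S$. For each $v\in T\setminus\{o\}$, change the label of one edge from $v$ into $S$ so that
\[
\ell_v=\sum_{v'\in S}\omega_{vv'}\ell_{v'}.
\]
This does not affect the vectors $\rho_v$, so the same equation holds for $v\in S\setminus T$. Hence the new labels give $\lambda_v=\ell_v$ on $S$.

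\emph{Step 3: Edges from $P$ to $S$.} Choose their labels so that $\xi_u=\sum_{v\in S}\omega_{uv}\rho_v$. By \eqref{eq:firsthit}, $\lambda_u=\xi_u\cdot\ell=0$, and thus $\mu_P=0$. Also $\Pi(u,T)=\xi_u\,\Pi(T,T)$, where $\Pi(T,T)$ is unitriangular in a topological order. So $\Pi(P,T)$ has rank $|P|$, and its column of $o$ vanishes. By \eqref{eq:paths}, the vectors $p_v$, $v\in T\setminus\{o\}$, span $\R^P$.

\emph{Step 4: The signature.} Choose numbers $s_v\neq0$ for $v\in T\setminus\{o\}$, put $s_v=1$ elsewhere, and replace each label $\omega_{uv}$ of $\Gamma_S$ by $\omega_{uv}s_v/s_u$. Then $\lambda_v$ becomes $\lambda_v/s_v$ and $p_v$ becomes $s_vp_v$. We still have $\mu_P=0$ and $\lambda_v\neq0$ on $S$, while $M$ becomes
\[
\sum_{v\in T\setminus\{o\}}s_v\,\mu_v\,\sigma_v''(a_v)\,p_vp_v^\top,
\]
written in terms of the old $\mu_v$ and $p_v$. The coefficients in this sum are arbitrary non-zero numbers. Select a basis among the $p_v$, give its members coefficients $\pm1$, and make the other coefficients small. Then $M$ is invertible with any desired signature.

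\emph{Step 5: Edges from $Q$ to $S$.} Their labels vanish for every choice of their weights, so these weights do not affect Steps 1--4. As $\lambda_v\neq0$ on $S$, they can be chosen to give each $\mu_u$, $u\in Q$, any desired non-zero value.

By Lemma~\ref{lem:hessian}, $x^\ast$ is now transversal of type $\tau$. For nearby $\theta$, the implicit function theorem gives a continuous branch $x(\theta)\in\mathcal X$ of solutions of $f_\tau(a_B(x,\theta),\theta')=0$. Transversality, the signature of $M$ and the signs of $\mu_Q$ persist by continuity. Proposition~\ref{prop:local} completes the proof.
\end{proof}

\subsection{Regularity of Critical Points}

It remains to prove that all critical points are transversal for almost all $\theta$. We treat the two conditions in Lemma~\ref{lem:hessian} separately. The first needs only the following standard fact.

\begin{lemma}\label{lem:sard}
Let $U\subset\R^r\times\R^p$ be open and let $f:U\to\R^r$ be a $C^1$ submersion. For almost all $\vartheta\in\R^p$, the matrix $D_zf(z,\vartheta)$ is invertible at every zero $z$ of $f(\cdot,\vartheta)$. In particular, these zeros form a countable set.
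\end{lemma}

\begin{proof}
The exceptional $\vartheta$ are the critical values of the projection from the $p$-dimensional $C^1$ manifold $f^{-1}(0)$ to $\R^p$. In equal dimensions, Sard's theorem \cite{Sard} holds for $C^1$ maps.
\end{proof}

\begin{lemma}\label{lem:submersion}
The map $f_\tau$ is a submersion on $U_\tau$.
\end{lemma}

\begin{proof}
Use $a_S$ in place of $b_S$ as coordinates. This change is a diffeomorphism, with inverse given by $b_v=a_v-\sum_uw_{uv}\sigma_u(a_u)$. In the new coordinates, $\lambda_S$ depends only on $a_S$ and on the weights of edges inside $S$. Choose a successor $v(u)\in S$ for each $u\in P$. The Jacobian of $f_\tau$ with respect to $(w_{uv(u)})_{u\in P}$ and $z_Q$ is diagonal, with the non-zero entries $\lambda_{v(u)}$ and $1$.
\end{proof}

For the second condition, Sard's theorem is not sufficient. For maps $\R^n\to\R^B$ it requires $n-|B|+1$ derivatives, and it can fail for $C^2$ maps \cite{Whitney}. We count dimensions in the weight space instead.

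\begin{lemma}[Regular Values]\label{lem:regular}
Fix a head $S$, a parameter $\theta'$ and $z\in\R^B$. For almost all $\theta''$, the derivative $D_xa_B$ is surjective at every $x$ with $a_B(x,\theta)=z$.
\end{lemma}

\begin{proof}
Put $R=V\setminus(S\cup B)$ and $Y=V\setminus(S\cup I)$, so that $\theta''$ consists of the $b_v$ and $w_{uv}$ with $v\in Y$. Suppose that $a_B(x,\theta)=z$ and that $D_xa_B$ is not surjective at $x$. The numbers $a_u$, $u\in S\cup B$, are then constants determined by $z$ and $\theta'$.

The directional derivatives of $a_V$ with respect to $x$ are exactly the solutions of
\[
\dot a_v=\sum_u w_{uv}\,\sigma_u'(a_u)\,\dot a_u,\qquad v\in V\setminus I.
\]
Given $\dot a_B$, the equations with $v\in S$ determine $\dot a_S$, and those with $v\in Y$ form an inhomogeneous linear system for $\dot a_R$. For some $\dot a_B$ this system has no solution, so the rows of its coefficient matrix are dependent. Thus there is $\nu\in\R^Y\setminus\{0\}$, extended by zero to $I$, with
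\begin{equation}\label{eq:nu}
\nu_u=\sigma_u'(a_u)\sum_{v\in Y}w_{uv}\nu_v\qquad\text{for all }u\in R.
\end{equation}
Let $C$ be the support of $\nu$, and normalize $\nu_{v_0}=1$ for some $v_0\in C$. Split the vertices of $R$ that have a successor in $C$ into the set $R_0$ where $\sigma_u'(a_u)=0$ and the set $R_1$ where $\sigma_u'(a_u)\neq0$. Choose a successor $v(u)\in C$ for each $u\in R_1$. As the sets $K_u$ are countable, there are only countably many possibilities for $C,v_0,R_0,R_1,v(\cdot)$ and $a_{R_0}$. We fix one of them.

By \eqref{eq:nu}, $C\subset B\cup R_1$. All predecessors of $C$ lie in $S\cup B\cup R_0\cup R_1$. Equations \eqref{eq:nu} and \eqref{eq:update} give
\begin{align*}
w_{uv(u)}&=\frac1{\nu_{v(u)}}\bigg(\frac{\nu_u}{\sigma_u'(a_u)}-\sum_{v\in C\setminus\{v(u)\}}w_{uv}\nu_v\bigg),&&u\in R_1,\\
b_v&=a_v-\sum_uw_{uv}\,\sigma_u(a_u),&&v\in C.
\end{align*}
Substitute the first line into the second. Then $|R_1|+|C|$ coordinates of $\theta''$ are expressed as $C^1$ functions of the other coordinates and of the $|R_1|+|C|-1$ variables $a_{R_1}$ and $\nu_{C\setminus\{v_0\}}$. These variables range over an open set. Hence $\theta''$ lies in the image of a $C^1$ map whose domain has one dimension less than its target. Such an image is a null set, and so is a countable union of them.
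\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a cut $\tau$. The pairs $(x,\theta)$ for which $x$ has type $\tau$ and is not transversal form a relatively closed subset of an open set. Its projection $\Theta_\tau$ to the parameter space is therefore $\sigma$-compact, and in particular measurable. By Lemmata~\ref{lem:sard} and \ref{lem:submersion}, for almost all $\theta'$ the map $f_\tau(\cdot,\theta')$ has countably many zeros, with invertible derivative at each. Applying Lemma~\ref{lem:regular} to these zeros shows that the section of $\Theta_\tau$ over such a $\theta'$ is null. By Fubini's theorem, $\Theta_\tau$ is null. Outside the countable union of the $\Theta_\tau$, all critical points are transversal by Lemma~\ref{lem:type}. Propositions~\ref{prop:local} and \ref{prop:admissible} give \ref{main_a}, \ref{main_b} and admissibility.

For \ref{main_c}, cover the zeros of $f_\tau$ with invertible $D_zf_\tau$ by countably many graphs of $C^1$ maps $z=Z(\theta')$ over open sets, using the implicit function theorem. Each graph defines a $C^1$ function $\gamma(\theta)=g(Z(\theta'),\theta')$. If $x$ has type $\tau$ and $a_B(x,\theta)=Z(\theta')$, then \eqref{eq:factor} and $\nabla_zg=0$ give
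\[
\gamma(\theta)=\Phi_\theta(x),\qquad\nabla\gamma(\theta)=\nabla_\theta\Phi_\theta(x).
\]
For any two such functions, belonging to the same or to different cuts, the set $\{\gamma_1=\gamma_2,\ \nabla\gamma_1\neq\nabla\gamma_2\}$ is a $C^1$ hypersurface. Remove these countably many null sets as well. Then critical points with the same value have the same gradient with respect to $\theta$. By \eqref{eq:gradients} they have the same $\bar\lambda$, hence the same $\bar\mu$ and the same $S,P,Q$. Each $u\in B$ has a successor $v$ with $\bar\lambda_v\neq0$, so they also have the same $y_u$.
\end{proof}

\subsection{Analysis of Bottleneck and Residual Architectures}

An MLP has layers $V_0=I,V_1,\dots,V_N,V_{N+1}=\{o\}$ of widths $d_j$, and its edges are all pairs in $V_j\times V_{j+1}$, $0\leq j\leq N$. Let $q_j$ be the number of non-affine activations in $V_j$, and let $\kappa_j$ be the number of $v\in V_j$ with $K_v=\varnothing$. For $0\leq j\leq N$ put
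\[
e_j=\min_{j<k\leq N+1}\big(q_{j+1}+\dots+q_{k-1}+d_k\big).
\]
Then $1\leq e_j\leq d_{j+1}$, and $e_j=d_{j+1}$ if no hidden neuron is affine.

\begin{theorem}[Multilayer Perceptrons]\label{th:mlp}
A cut of an MLP is admissible if and only if, for some $0\leq j\leq N$,
\[
S=V_{j+1}\cup\dots\cup V_{N+1},\qquad d_j=\dmin_j,\qquad|P|<e_j .
\]
Consequently, $\mathcal R=\{d_j:0\leq j\leq N,\ d_j=\dmin_j,\ \kappa_j<e_j\}$.
\end{theorem}

\begin{proof}
Let $V_{j+1}$ be the first layer meeting $S$. Then $V_j\subset B$, and every path from $I$ to $B$ meets $V_j$. So \ref{A1} forces $B=V_j$, and backward induction from $o$ shows that $S$ contains all later layers. For this head, \ref{A1} is equivalent to $d_j=\dmin_j$.

We have $A^+=V_{j+1}$ for each non-empty $A\subset B$. A set meeting all paths from $V_{j+1}$ to $T$ contains a whole layer $V_k$ with $k>j$, since otherwise some path to $o$ avoids it. For the first such $k$, it also contains every vertex of $T$ in $V_{j+1},\dots,V_{k-1}$. Conversely, these vertices together with $V_k$ meet all such paths. By Menger's theorem, the maximal number of disjoint paths from $V_{j+1}$ to $T$ is $e_j$, so \ref{A2} means $|P|<e_j$. The smallest possible value of $|P|$ is $\kappa_j$.
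\end{proof}

In the first row of Table~\ref{tab:results} we have $\kappa_j=d_j$ and $e_j=d_{j+1}$. An element $d_j<n$ of $\mathcal R$ requires an increase of the width after it has fallen below $n$, and the first such increase supplies one. In the second and third rows, $\kappa_0=n$ and $\kappa_j=0$ for $1\leq j\leq N$. Every hidden layer with $d_j=\dmin_j$ then carries admissible cuts with $Q=V_j$ and arbitrary $t$, and the input layer carries one exactly if $d_1>n$. Together with Corollary~\ref{cor:class}, this gives these three rows.

The MLPs of \cite{KK} alternate activated layers of width $m_l$ with identity layers of width $n_l$, so their widths are $(n_0,m_1,n_1,\dots,m_L,n_L)$ with $n_L=1$. There $\kappa_j=d_j$, and for non-affine activations
\[
e_{2l-2}=m_l,\qquad e_{2l-1}=\min\{n_l,m_{l+1}\}\quad(l<L),\qquad e_{2L-1}=1.
\]
Theorem~\ref{th:mlp} thus decides the generic behavior of all their bottleneck architectures. The next corollary contains \cite[Theorem 3.22]{KK}, and it strengthens that theorem in the augmented case as well.

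\begin{corollary}
An MLP whose activations have no critical points is almost surely Morse-Bott. It is almost surely Morse if its width never increases after falling below $n$. If it has no bottleneck, then almost surely distinct critical points also have distinct values.
\end{corollary}

\begin{proof}
Every cut is simple, and an admissible one has $B=V_j$ with $d_j=\dmin_j<e_j\leq d_{j+1}$. Under the second hypothesis this forces $d_j=n$, so Corollary~\ref{cor:class} gives the first two claims. If there is no bottleneck, it forces $d_0=\dots=d_j$. The first $j$ weight matrices are then almost surely invertible, which makes $x\mapsto y_B(x)$ injective. Now apply Theorem~\ref{th:main}\ref{main_c}.
\end{proof}

\begin{example}
We list the widths from the input to the output and use one activation in all hidden layers.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The $\tanh$ network $(2,5,2,5,1)$ has a bottleneck, but it is almost surely Morse.
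\item The $\tanh$ network $(4,6,3,5,2,7,1)$ has $\mathcal R=\{4,3,2\}$. Its critical set almost surely consists of non-degenerate points, curves and surfaces. Each kind occurs on an open set of weights.
\item The network $(2,5,1,1)$ has no bottleneck. It is almost surely Morse for $\tanh$. For GELU it has curves of critical points on an open set of weights.
\item For $(2,2,3,1)$ with the strictly increasing activation $t+\sin t$, the admissible cuts are those with $B=V_1$. The generic singularities are exactly $\pm\zeta_1^2\pm\zeta_2^2$, $\pm\zeta_1^2+\zeta_2^3$ and $\zeta_1^3+\zeta_2^3$.
\end{enumerate}
\end{example}

In a ResNet the weights of the skip connections are fixed. We consider
\begin{equation}\label{eq:resnet}
h_l=h_{l-1}+\widetilde W_l\,\sigma_l(W_lh_{l-1}+b_l)+\tilde b_l,\quad1\leq l\leq L,\qquad\Phi_\theta(x)=\widetilde Wh_L+\tilde b,
\end{equation}
where either $h_0=x$, or $h_0=W_0x+b_0\in\R^m$ with $m\geq n$. The inner widths are arbitrary, and $\sigma_l$ acts component-wise by activations as in Definition~\ref{def:arch}.

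\begin{theorem}[Residual Networks]\label{th:resnet}
The ResNet \eqref{eq:resnet} is almost surely a Morse function.
\end{theorem}

\begin{proof}
First replace the skip term $h_{l-1}$ by $\Delta_lh_{l-1}$ with a free diagonal matrix $\Delta_l$. This gives an architecture in the sense of Definition~\ref{def:arch}. The skip connections provide $n$ paths from $I$ to $o$ that share only $o$ and carry only identity activations. Each of them meets the boundary $B$ of any cut. For an admissible cut, $|B|\leq n$, so $|B|=n$ and $B$ lies on these paths. Thus $Q=\varnothing$, and the modified network is almost surely Morse by Corollary~\ref{cor:class}.

By Fubini's theorem, we can fix invertible matrices $\Delta_l$ for which this holds for almost all remaining parameters. Put $\Lambda_l=\Delta_l\cdots\Delta_1$ and $\Lambda_0=\mathrm{Id}$. The states $\Lambda_l^{-1}h_l$ satisfy \eqref{eq:resnet}, with the same output, after the substitution
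\[
(W_l,\widetilde W_l,\tilde b_l,\widetilde W)\mapsto(W_l\Lambda_{l-1},\,\Lambda_l^{-1}\widetilde W_l,\,\Lambda_l^{-1}\tilde b_l,\,\widetilde W\Lambda_L),\qquad 1\leq l\leq L.
\]
This is a linear automorphism of the parameter space, so it preserves null sets.
\end{proof}

\section{Neural ODEs}\label{sec:node}

A single neural ODE has a fixed phase space and hence no interior bottleneck, as noted in \cite[Remark 4.18]{KK}. Bottlenecks appear when several neural ODEs are composed. For $1\leq j\leq N$, fix a time-dependent vector field on an open subset of $\R^{d_j}$ that is continuous together with its first two derivatives in the state. Let $\phi_j$ be its flow map from time $0$ to a fixed final time, defined on the open set where the solution exists that long. It is a $C^2$ map with invertible Jacobian \cite[Lemma 4.1 and Proposition 4.10]{KK}.

\begin{definition}[Stacked Neural ODE]
With $d_0=n$, $d_{N+1}=1$ and parameters $W_j\in\R^{d_j\times d_{j-1}}$, $b_j\in\R^{d_j}$, put
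\[
y_0=x,\qquad a_j=W_jy_{j-1}+b_j,\qquad y_j=\phi_j(a_j),\qquad\Phi_\theta(x)=a_{N+1},
\]
on the open set of all $(x,\theta)$ where these expressions are defined.
\end{definition}

\begin{theorem}[Generic Stacked Neural ODEs]\label{th:node}
For any fixed vector fields and almost all $\theta$, the function $\Phi_\theta$ is Morse-Bott, and the codimensions of its critical manifolds lie in
\[
\{d_j:0\leq j\leq N,\ d_j=\dmin_j<d_{j+1}\}.
\]
For suitable vector fields, each of these codimensions occurs with each possible index on a non-empty open set of parameters.
\end{theorem}

\begin{proof}
For $0\leq j\leq N$, let $\theta'=(W_i,b_i)_{i>j}$ and $\theta''=(W_i,b_i)_{i\leq j}$, and let $g_j(z,\theta')$ be the output computed from $y_j=z$. Put
\[
\lambda_{N+1}=1,\qquad\mu_i=W_{i+1}^\top\lambda_{i+1},\qquad\lambda_i=D\phi_i(a_i)^\top\mu_i,
\]
so that $\nabla_zg_j=\mu_j$. At a critical point $\mu_0=0$. We assign to it the largest $j$ with $\mu_j=0$, and then $\lambda_{j+1}\neq0$.

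Where $\lambda_{j+1}\neq0$, the map $(z,\theta')\mapsto\mu_j$ is a submersion. Indeed, adding $F$ to $W_{j+1}$ and $-Fz$ to $b_{j+1}$ adds the arbitrary vector $F^\top\lambda_{j+1}$ to $\mu_j$. By Lemma~\ref{lem:sard}, for almost all $\theta'$ the critical points $z$ of $g_j$ with $\lambda_{j+1}\neq0$ are non-degenerate and form a countable set.

We claim that a fixed $z$ is a regular value of $x\mapsto y_j$ for almost all $\theta''$. This is clear for $j=0$. For $j\geq1$ the set $\phi_j^{-1}(z)$ is countable, so it suffices to treat a fixed value $c$ of $a_j$. Suppose that $a_j=c$ and that a unit vector $\nu_j$ is orthogonal to the image of $D_xa_j$. Put $\nu_i=D\phi_i(a_i)^\top W_{i+1}^\top\nu_{i+1}$ for $1\leq i<j$, so that $W_1^\top\nu_1=0$. For the largest $k<j$ with $W_{k+1}^\top\nu_{k+1}=0$, we have $\nu_{k+1}\neq0$. Now regard $y_k\in\R^{d_k}$ and the unit vector $\nu_j$ as free variables, and consider the $C^1$ map
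\[
(y_k,\nu_j,\theta'')\mapsto\big(W_{k+1}^\top\nu_{k+1},\ a_j-c\big)\in\R^{d_k}\times\R^{d_j}
\]
on the open set where $\nu_{k+1}\neq0$. A compensated change of $W_{k+1}$ as above moves only the first component, a change of $b_j$ moves only the second, and both do so arbitrarily. So the map is a submersion. Its zero set has one dimension less than the space of the $\theta''$, and therefore projects to a null set. This proves the claim.

We apply Fubini's theorem as in the proof of Theorem~\ref{th:main}; the exceptional sets are again $\sigma$-compact. For almost all $\theta$, at every critical point with assigned number $j$, the map $y_j$ is a submersion and $H_{g_j}$ is invertible. So $\Phi_\theta=g_j\circ y_j$ is Morse-Bott there, with codimension $d_j$. Surjectivity of $D_xy_j$ gives $d_j=\dmin_j$. The matrix $W_{j+1}$ is injective, because it is a right factor of $H_{g_j}$. It is not surjective, because $W_{j+1}^\top\lambda_{j+1}=0$. Hence $d_j<d_{j+1}$.

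For the last assertion, use the equations $\dot h_i=\sin h_i$ in every block. Their flow map acts component-wise by a smooth function with positive derivative. This function fixes $\pi\mathbb Z$ and is not the identity, so it is not affine. The network is then an MLP as in the first row of Table~\ref{tab:results}, and Theorem~\ref{th:real} applies.
\end{proof}

For $N=1$ and $d_1>n$, this recovers \cite[Theorem 4.14]{KK}.

\section{Conclusion and Outlook}

The generic critical points of a feed-forward network can be read off from its graph and from the critical points and the linearity or non-linearity of its activations. They correspond to the admissible cuts. Generic degeneracy has exactly two sources. A cut of size less than $n$ produces a manifold of critical points of positive dimension, and a degenerate critical point of an activation on the cut produces a higher power in the normal form. Stacked neural ODEs obey the same restriction in terms of widths as sigmoidal MLPs.

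Our proofs vary the weights of different edges independently. They do not cover shared weights, as in convolutional or recurrent networks, nor activations with flat pieces. We have also not estimated how many critical manifolds a single network can have, a question raised for critical points in \cite{KK}.

\begin{thebibliography}{99}
\small

\bibitem{Bott} R.~Bott. Nondegenerate critical manifolds. \emph{Annals of Mathematics}, 60:248--261, 1954.

\bibitem{BCL} N.~Bottman, Y.~Cooper, and A.~Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744, 2023.

\bibitem{CEKK} D.~Chemnitz, M.~Engel, C.~Kuehn, and S.-V.~Kuntz. A dynamical systems perspective on the analysis of neural networks. arXiv:2507.05164, 2025.

\bibitem{Chen} R.~T.~Q.~Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.

\bibitem{GLM} J.~E.~Grigsby, K.~Lindsey, and M.~Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062, 2022.

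\bibitem{He} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Deep residual learning for image recognition. \emph{CVPR}, 770--778, 2016.

\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.

\bibitem{KK} C.~Kuehn and S.-V.~Kuntz. Analysis of the geometric structure of neural networks and neural ODEs via Morse functions. \emph{Advances in Computational Mathematics}, 2026. doi:10.1007/s10444-025-10273-5, arXiv:2405.09351.

\bibitem{KKW} C.~Kuehn, S.-V.~Kuntz, and T.~W\"ohrer. Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591, 2026.

\bibitem{Kurochkin} S.~V.~Kurochkin. Neural network with smooth activation functions and without bottlenecks is almost surely a Morse function. \emph{Computational Mathematics and Mathematical Physics}, 61(7):1162--1168, 2021.

\bibitem{Lindstrom} B.~Lindstr\"om. On the vector representations of induced matroids. \emph{Bulletin of the London Mathematical Society}, 5:85--90, 1973.

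\bibitem{Lovasz} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, 45--86. Academic Press, 1977.

\bibitem{Rado} R.~Rado. A theorem on independence relations. \emph{Quarterly Journal of Mathematics}, 13:83--89, 1942.

\bibitem{Sard} A.~Sard. The measure of the critical values of differentiable maps. \emph{Bulletin of the American Mathematical Society}, 48:883--890, 1942.

\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Mathematical Journal}, 1:514--517, 1935.

\end{thebibliography}

\appendix

\section{Results from Linear Algebra}\label{app:LA}

The first lemma is the classical relation between path sums and disjoint paths, cf.\ \cite{Lindstrom}.

\begin{lemma}\label{lem:paths}
Let $X$ and $Y$ be sets of vertices in a finite acyclic graph with real edge labels.
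\begin{enumerate}[label=(\alph*),font=\normalfont,itemsep=0pt]
\item If $C$ meets every path from $X$ to $Y$, then $\Pi(X,Y)=F\,\Pi(C,Y)$ for some $F\in\R^{X\times C}$.
\item If there are $k$ disjoint paths from $X$ to $Y$, then $\rank\Pi(X,Y)\geq k$ for all labels outside the zero set of a non-zero polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), split each path at its first vertex in $C$. For (b), consider the minor indexed by the initial and final vertices of the $k$ paths. It is a polynomial in the labels. It equals $\pm1$ if the edges of the paths have label $1$ and all other edges have label $0$.
\end{proof}

The second lemma is a consequence of Lov\'asz's theorem on generic hyperplane sections of a family of subspaces \cite{Lovasz}. We give a direct proof. It uses Rado's theorem \cite{Rado}: finitely many subspaces $L_u$ contain linearly independent vectors $\xi_u\in L_u$ if and only if $\dim\sum_{u\in A}L_u\geq|A|$ for every set $A$ of indices.

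\begin{lemma}\label{lem:trunc}
Let $E_u\subset\R^m$, $u\in P$, be finitely many subspaces with $\dim\sum_{u\in A}E_u>|A|$ for all non-empty $A\subset P$. For a dense set of $\ell\in\R^m$, there are linearly independent vectors $\xi_u\in E_u\cap\ell^\perp$, $u\in P$.
\end{lemma}

\begin{proof}
Put $L_u=E_u\cap\ell^\perp$ and $L_A=\sum_{u\in A}L_u$. Let $O\subset\R^m$ be open and non-empty. After shrinking $O$, no $\ell\in O$ is orthogonal to one of the $E_u$, so the spaces $L_u$ depend smoothly on $\ell$. By lower semicontinuity of the rank, we may also assume that all dimensions $\dim L_A$ are constant on $O$. We show that Rado's condition holds on $O$.

Otherwise, fix $\ell\in O$ and a minimal set $A$ with $\dim L_A<|A|$. Then $|A|\geq2$, since $\dim L_u\geq1$. For each $u_0\in A$, Rado's theorem shows that independence of $(\xi_u)_{u\in A\setminus\{u_0\}}$ is a non-empty Zariski open condition on $\prod_{u\in A}L_u$. So we can choose $\xi_u\in L_u$, $u\in A$, such that any $|A|-1$ of these vectors are independent. All of them together are dependent, and after rescaling them we have $\sum_{u\in A}\xi_u=0$.

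The summation map $\bigoplus_{u\in A}L_u\to\R^m$ has constant rank over $O$. Hence the $\xi_u$ extend locally to smooth functions of $\ell$ with $\xi_u\in L_u$ and $\sum_{u\in A}\xi_u=0$. Differentiating in a direction $\eta\in\R^m$ gives
\[
\dot\xi_u\in E_u,\qquad\sum_{u\in A}\dot\xi_u=0,\qquad\ell\cdot\dot\xi_u=-\eta\cdot\xi_u .
\]
Choose $c_u\in E_u$ with $\ell\cdot c_u=1$. Then $\dot\xi_u+(\eta\cdot\xi_u)c_u\in L_u$, and summing gives $\sum_{u\in A}(\eta\cdot\xi_u)c_u\in L_A$. As $\eta$ varies, $(\eta\cdot\xi_u)_{u\in A}$ runs through all vectors with sum zero. Thus $c_u-c_{u'}\in L_A$ for all $u,u'\in A$. Since $E_u=L_u+\R c_u$, we obtain
\[
\dim\sum_{u\in A}E_u\leq\dim L_A+1\leq|A|,
\]
which contradicts the hypothesis.
\end{proof}

\end{document}
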